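# Testing Uniformity with One Sample per Source: The Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study testing whether the average of $n$ distributions on $k$ symbols is uniform or $\varepsilon$-far from uniform, given a single sample from each distribution. Identical sources require $\Theta(\sqrt k/\varepsilon^2)$ samples, while arbitrary sources require $\Omega(k)$. Garg, Pabbaraju, Shiragur and Valiant asked what happens when every source is within total variation distance $\delta$ of the average. The known guarantee needed $\delta=O(1/n)$.

We answer this question with lower and upper bounds. The i.i.d. rate holds for all $\delta\le\varepsilon^2$. For $\delta\le\varepsilon/2$, the complexity has order
$$\frac{\sqrt k}{\varepsilon^2}+\frac{\delta k}{\varepsilon^2}\min\Big\{\delta,\;k^{-\Theta(\varepsilon^2/\delta)}\Big\},$$
and for $\delta\ge2\varepsilon$ it has order $(\sqrt k+\delta^2k)/\varepsilon^2$. For fixed $\varepsilon$ and $\delta$, we locate two transitions exactly. The complexity jumps from $\Theta(\sqrt k)$ to $\Omega(k^{2/3})$ at $\delta=1+2\varepsilon-\sqrt{1+4\varepsilon}$, and from polynomially sublinear to linear at $\delta=\varepsilon$. The tester counts collisions of an order chosen according to $\delta/\varepsilon^2$. It extends to identity testing, to samples without source labels, and to a small fraction of arbitrary sources.

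## 1 Introduction

Uniformity of a distribution on $k$ symbols can be tested with $\Theta(\sqrt k/\varepsilon^2)$ i.i.d. samples (Paninski, 2008; Diakonikolas et al., 2019), far fewer than are needed to learn it. Many datasets, however, contain one record per user, location or time step, and each record has its own distribution. The natural object to test is then the average of these distributions.

Garg et al. (2023) formalized this problem. They showed that two samples per source permit sublinear testing, whereas one sample per source forces $\Omega(k)$ sources. Their hard instances have sources with disjoint supports. At the other extreme, if each of the $n$ sources is within $O(1/n)$ of the average, the whole sample can be coupled with an i.i.d. sample. Their Section 1.2 asks whether larger deviations can be tolerated:

> *With one sample per source, how far may the sources deviate from their average before testing becomes harder, and what does it cost beyond that point?*

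**Challenges.** Non-uniformity creates collisions between samples, and heterogeneity removes them. The two effects can cancel exactly. With one sample per source, the loss cannot be estimated from repeated draws and added back.

There is also an obstacle to proving lower bounds. The simplest hard instance perturbs each source independently around the uniform distribution, which moves the average by at most $\delta$. When $\delta<\varepsilon$, the sources must instead share a non-uniform component, and their individual deviations must be coordinated to conceal it.

**Table 1.** Number of sources needed with one sample each, where $\delta^*=1+2\varepsilon-\sqrt{1+4\varepsilon}$. In the last three rows, $\varepsilon$ and $\delta$ are fixed.

| Heterogeneity | Complexity | Reference |
|---|---|---|
| $\delta=O(1/n)$ | $\Theta(\sqrt k/\varepsilon^2)$ | Garg et al. (2023) |
| unrestricted | $\Omega(k)$ and $O(k/\varepsilon^2)$ | Garg et al. (2023) |
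| $\delta\le\varepsilon^2$ | $\Theta(\sqrt k/\varepsilon^2)$ | this work |
| $\delta\le\varepsilon/2$ | $\Theta\big(\frac{\sqrt k}{\varepsilon^2}+\frac{\delta k}{\varepsilon^2}\min\{\delta,k^{-\Theta(\varepsilon^2/\delta)}\}\big)$ | this work |
| $\delta\ge2\varepsilon$ | $\Theta((\sqrt k+\delta^2k)/\varepsilon^2)$ | this work |
| $\delta<\delta^*$ | $\Theta(\sqrt k)$ | this work |
| $\delta^*<\delta<\varepsilon$ | $\Omega(k^{2/3})$ and $k^{1-\Omega(1)}$ | this work |
| $\delta>\varepsilon$ | $\Theta(k)$ | this work |

**Contributions.**

- We raise the deviation allowed at the i.i.d. rate from order $\varepsilon^2/\sqrt k$ to $\max\{\varepsilon^2,k^{-1/4}\}$, and show that this is optimal up to a constant.
- We prove a lower bound that holds even when $\delta$ is much smaller than $\varepsilon$. Heterogeneity $\delta$ can conceal non-uniformity from collisions of all orders up to a constant times $\delta/\varepsilon^2$.
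- We show that collisions of order a larger constant times $\delta/\varepsilon^2$ detect the non-uniformity. This matches the lower bound up to the constants in the prefactor and the exponent.
- We find the exact thresholds for $\sqrt k$-sample testing and for sublinear testing.

**Related Works.** The closest work is Garg et al. (2023). De Palma et al. (2025) made its two-sample identity tester optimal and studied a quantum analogue. Levi et al. (2013) and Aliakbarpour and Silwal (2020) test properties of a collection itself, rather than of its average. Han and Niles-Weed (2024) compare shuffled heterogeneous samples with i.i.d. samples under $\chi^2$-type conditions, which a total variation bound does not imply. In tolerant testing, the tested distribution itself may be perturbed. There the i.i.d. rate survives only for perturbations up to about $k^{-1/2}$ (Canonne et al., 2022).

Our proofs use several established ideas. Collision testing goes back to Goldreich and Ron (2000), and higher-order collisions appear in Acharya et al. (2017) and Batu and Canonne (2017). Moment matching is a standard route to lower bounds (Raskhodnikova et al., 2009; Wu and Yang, 2016). Moitra and Saks (2013) and Polyanskiy et al. (2017) combine convex duality with complex analysis for population recovery.

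## 2 Problem Formulation

### 2.1 Sources and Samples

Let $p_1,\dots,p_n$ be unknown distributions on $[k]$, with average $\bar p=\frac1n\sum_tp_t$. The tester observes independent samples $X_t\sim p_t$, one for each $t\in[n]$.

**Assumption 2.1 (Bounded heterogeneity).** $\mathrm{TV}(p_t,\bar p)\le\delta$ for every $t\in[n]$.

Here $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Throughout, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1]$ are known. The value $\delta=1$ imposes no restriction.

### 2.2 Testing Goal

Let $u$ be the uniform distribution on $[k]$. An instance satisfying Assumption 2.1 is *null* if $\bar p=u$ and *far* if $\mathrm{TV}(\bar p,u)\ge\varepsilon$. A *tester* accepts each null instance and rejects each far instance with probability at least $2/3$. Let $n^*$ be the least integer such that a tester exists for every $n\ge n^*$.

The bounds are expressed through
$$T_b:=\frac{\sqrt k}{\varepsilon^2}+\frac{\delta k}{\varepsilon^2}\min\big\{\delta,\;k^{-b\varepsilon^2/\delta}\big\},\qquad \delta^*:=1+2\varepsilon-\sqrt{1+4\varepsilon}.$$
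The quantity $T_b$ is nonincreasing in $b\ge0$, and $T_0=(\sqrt k+\delta^2k)/\varepsilon^2$. The threshold $\delta^*$ is the solution of $\delta+\sqrt{2\delta}=2\varepsilon$. It satisfies $\delta^*<\varepsilon$ and $\delta^*=2\varepsilon^2+O(\varepsilon^3)$.

**Miscellaneous.** We write $(x)_r=x(x-1)\cdots(x-r+1)$, and $e_i$ for the point mass at $i$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{avg}$ denotes the average over $i\in[k]$. Constants are positive and universal unless stated otherwise.

## 3 Lower Bound Analysis

**Theorem 3.1.** *There are constants $c,b_1,k_0$ such that, for $k\ge k_0$, no tester exists in either of the following cases:*

*(a) $\delta\le2\varepsilon$ and $n\le cT_{b_1}$;*

*(b) $\delta\ge2\varepsilon$ and $n\le cT_0$.*

The first term of $T_b$ is the usual cost of sampling noise, and the second is the cost of heterogeneity. Taking $\delta=1$ strengthens the known $\Omega(k)$ bound to $\Omega(k/\varepsilon^2)$. Unrestricted one-sample testing is therefore as hard as learning.

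For fixed parameters, the constructions give exact thresholds.

**Theorem 3.2.** *Fix $\varepsilon$ and $\delta$.*

*(a) If $\delta>\delta^*$, there is $c=c(\varepsilon,\delta)>0$ such that, for all large $k$, no tester exists with $n\le ck^{2/3}$.*

*(b) If $\delta>\varepsilon$, no tester exists with $n\le(1-\varepsilon/\delta)k$.*

In part (a) of each theorem, a hard source is a common distribution $q$ mixed with at most one private atom. The atoms are drawn without replacement from an urn, which suppresses collisions. We choose $q$ and the urn jointly so that this suppression cancels the excess collisions of $q$. The proofs are in Appendix A.

## 4 The MultiColl Algorithm

**Algorithm 1: MultiColl$(\ell,g)$**

1. **Input:** samples $X_1,\dots,X_n$, an order $\ell\ge2$, and a margin $g>0$.
2. Compute the counts $N_i=|\{t:X_t=i\}|$.
3. Compute $F_\ell=\sum_i(N_i)_\ell$.
4. **Output:** reject if $F_\ell>(1+g)\,(n)_\ell/k^{\ell-1}$, and accept otherwise.

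### 4.1 Counting Collisions

The statistic $F_\ell$ counts ordered $\ell$-tuples of distinct sources whose samples agree. For i.i.d. uniform samples, its mean is $(n)_\ell/k^{\ell-1}$. When $\bar p$ is held fixed, heterogeneity can only lower the mean. The one-sided threshold therefore needs no correction under the null.

### 4.2 Choosing the Order

Suppose that $\delta\le\varepsilon/2$. Non-uniformity raises the normalized mean by at least a constant times $\ell^2\varepsilon^2$, while heterogeneity costs about $\ell\delta$. The gain dominates once $\ell$ is a sufficiently large multiple of $R:=\delta/\varepsilon^2$. Higher-order collisions are rarer, so we use them only when they help:
$$(\ell,g)=\begin{cases}(\lceil20R\rceil+1,\ \delta/4)&\text{if }\varepsilon^2<\delta\le\varepsilon/2\text{ and }\delta>k^{-1/(66R)},\\ (2,\ \varepsilon^2/8)&\text{otherwise.}\end{cases}\tag{1}$$

## 5 Performance Analysis

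**Theorem 5.1 (MultiColl).** *There is a constant $C$ such that Algorithm 1 with the parameters (1) is a tester in each of the following cases:*

*(a) $\delta\le\varepsilon^2$ and $n\ge C\sqrt k/\varepsilon^2$;*

*(b) $\delta\le\varepsilon/2$ and $n\ge CT_{1/66}$;*

*(c) $\delta$ is arbitrary and $n\ge CT_0$.*

**Theorem 5.2.** *Fix $\varepsilon$ and $\delta$, and let $k\to\infty$.*

*(a) If $\delta<\delta^*$, then $n^*=O(\sqrt k)$.*

*(b) If $\delta<\varepsilon$, then $n^*=O(k^{1-1/\ell})$ with $\ell=3+\lceil4\delta/(\varepsilon-\delta)^2\rceil$.*

*Algorithm 1 attains both bounds. The implied constants depend on $\varepsilon$ and $\delta$.*

The proofs are in Appendix B. Together with Section 3, these theorems give Table 1. They also determine how much heterogeneity comes at no cost.

**Corollary 5.3.** *Let $k\ge k_0$ and $\delta_0=\max\{\varepsilon^2,k^{-1/4}\}$. If $\delta\le\delta_0$, then $n^*=\Theta(\sqrt k/\varepsilon^2)$. If $\delta\ge B\delta_0$ with $B\ge\max\{1,4b_1\}$, then $n^*\ge cB\sqrt k/\varepsilon^2$.*

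*Proof.* Theorem 3.1 gives $n^*\ge cT_{b_1}$ for every $\delta$. The first claim then follows from Theorem 5.1(a) and (c). For the second claim, the ratio of the second term of $T_{b_1}$ to the first is
$$\sqrt k\,\delta\min\{\delta,k^{-b_1\varepsilon^2/\delta}\}\ge\sqrt k\cdot Bk^{-1/4}\cdot k^{-1/4}=B.\qquad\square$$

## 6 Extension to Identity Testing

In identity testing, $u$ is replaced by a known distribution $q$. Goldreich (2016) constructs, for each $q$, a randomized map from $[k]$ to $[6k]$ with two properties. It sends $q$ to the uniform distribution, and it sends every $p$ with $\mathrm{TV}(p,q)\ge\varepsilon$ to a distribution at least $\varepsilon/3$ from uniform.

**Theorem 6.1.** *For every known $q$, one can test $\bar p=q$ against $\mathrm{TV}(\bar p,q)\ge\varepsilon$ under Assumption 2.1, with the bounds of Theorem 5.1 evaluated at $(6k,\varepsilon/3,\delta)$. In particular, $O(\sqrt k/\varepsilon^2)$ sources suffice when $\delta\le\varepsilon^2/9$.*

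*Proof.* As in Garg et al. (2023), apply the map independently to each sample. The map commutes with averaging and does not increase total variation, so Assumption 2.1 is preserved. Now apply Theorem 5.1. $\square$

The lower bounds of Section 3 apply to the worst case over $q$, by taking $q=u$.

## 7 Extension to Anonymous and Outlying Sources

Algorithm 1 uses only the histogram. Suppose that each source supplies a prescribed number of independent samples, and that the source labels are lost. Treating each sample as a separate source shows that the upper bounds still hold. Here $n$ is the total sample size, and $\bar p$ is weighted by the sample sizes. Without a heterogeneity bound, such pooled testing requires $\Omega(k)$ samples even with two per source (Garg et al., 2023, Theorem 1.6).

Some sources may also be arbitrary.

**Theorem 7.1.** *Theorems 3.2, 5.1(a) and 5.2 remain true if Assumption 2.1 is weakened to $\frac1n\sum_t\mathrm{TV}(p_t,\bar p)\le\delta$.*

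Thus both exact thresholds are the same under the average and the maximum constraint. The proof is in Appendix B.2.

## 8 Discussions

**The intermediate exponent.** For fixed $\varepsilon$ and $\delta$ with $\varepsilon^2\le\delta\le\varepsilon/2$, we obtain $n^*=k^{1-\Theta(\varepsilon^2/\delta)}$. The constants in the two exponents differ, so the exact exponent above $\delta^*$ remains undetermined.

**The boundary cases.** The non-asymptotic bounds need not match when $\varepsilon/2<\delta<2\varepsilon$, although Theorems 3.2 and 5.2 locate the transition in this window for fixed parameters. We do not determine the behavior exactly at $\delta=\delta^*$ or $\delta=\varepsilon$.

## 9 Conclusions

One sample per source suffices for testing at the i.i.d. rate when the sources deviate from their average by at most $\varepsilon^2$, regardless of the alphabet size. Larger deviations can conceal non-uniformity from collisions of increasingly high order. For fixed parameters, the $\sqrt k$ rate ends at $\delta^*$, and sublinear testing ends at $\varepsilon$.

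## A Proofs of Theorems 3.1 and 3.2

We use two published facts.

**(F1)** There is a constant $c_P$ such that, for $k\ge2$ and $\varepsilon\le1/4$, uniformity cannot be tested from $n\le c_P\sqrt k/\varepsilon^2$ i.i.d. samples (Paninski, 2008; see also Canonne, 2022).

**(F2)** In an urn of $M$ balls of two colours, the laws of $m$ draws with and without replacement are within total variation $4m/M$ (Diaconis and Freedman, 1980, Theorem 4).

Identical sources satisfy Assumption 2.1, so (F1) applies to our problem. For large $k$, it lets us assume $n\ge100$.

We also use the following observation.

**(F3)** Suppose that a random instance is far with probability at least $0.9$, and that the marginal law of its sample is within total variation $0.1$ of $u^{\otimes n}$. Then no tester exists.

Indeed, a tester would reject this sample with probability at least $0.6$. It rejects $u^{\otimes n}$ with probability at most $1/3$, which is a contradiction.

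### A.1 Construction of Hard Instances

Let $\nu$ be a finitely supported law of a pair $(x,j)\in[0,\infty)\times\mathbb N_0$. Generate a random instance as follows.

1. Draw $(x_i,j_i)\sim\nu$ independently for $i\in[k]$. Set $q_i=x_i/\sum_{i'}x_{i'}$, with $q=u$ if the sum is zero.
2. Create $j_i$ *marked* balls of colour $i$. Let $J=\sum_ij_i$, and draw $M=J+\mathrm{Poi}(\sum_ix_i)$. If $M<n$, set every $p_t=u$ and stop.
3. Set $m=\min\{J,n\}$ and $\theta=\max\{J,n\}/M$. Choose $m$ sources uniformly at random, and assign them distinct marked balls uniformly at random.
4. A source holding a ball of colour $i$ has $p_t=(1-\theta)q+\theta e_i$. Every other source has $p_t=q$.

When $M\ge n$, every $p_t$ dominates $(1-\theta)q$, and so does $\bar p$. Hence
$$\mathrm{TV}(p_t,\bar p)\le\theta,\qquad\mathrm{TV}(\bar p,q)\le\theta.\tag{2}$$

Associate with $\nu$ the random integer $W=j+\mathrm{Poi}(x)$, where $(x,j)\sim\nu$.

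**Lemma A.1.** *Let $L\ge3$ and $\mu>0$. Suppose that $\mathbb E(W)_r=\mu^r$ for all $r<L$, and that $a:=2n/(\mu k)\le1$. Put $m_L=\max\{\mathbb E(W)_L,\mu^L\}$. Then the marginal law $\mathbf P$ of the sample satisfies*
$$\mathrm{TV}(\mathbf P,u^{\otimes n})\le\frac{2k(2a)^Lm_L}{L!}+4a+\frac4n.$$

*Proof.* For $w\in\mathbb N_0^k$, write $|w|=\sum_iw_i$. Let $U_w$ be the law of the colours of $n$ ordered draws without replacement from an urn with $w_i$ balls of colour $i$. If $|w|<n$, set $U_w=u^{\otimes n}$. Let $\mathbf W$ have coordinates $W_i=j_i+\mathrm{Poi}(x_i)$, drawn independently, and couple it with the construction so that $M=|\mathbf W|$.

**Step 1: comparing the sources with the urn.** Condition on all $(x_i,j_i)$ and on a value $M\ge n$. The urn $\mathbf W$ consists of the $J$ marked balls and $M-J$ balls whose colours are i.i.d. from $q$.

In either experiment, let $B$ be the number of observations that come from marked balls. Given $B$, the two experiments agree: a uniform set of $B$ positions receives uniformly chosen distinct marked balls, and the remaining positions are i.i.d. from $q$.

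For the sources, $B\sim\mathrm{Bin}(m,\theta)$. For the urn, $B$ is the intersection size of independent uniform subsets of $[M]$ of sizes $J$ and $n$. Equivalently, it counts the successes in $m$ draws without replacement with success fraction $\theta$. By (F2), the conditional laws differ by at most $4n/M$. When $M<n$, they coincide.

The first two moment identities give $\mathbb EM=\operatorname{Var}M=\mu k$. Hence $\Pr(M<\mu k/2)\le4/(\mu k)\le2/n$, and
$$\mathrm{TV}(\mathbf P,\mathbb EU_{\mathbf W})\le4a+2/n.$$

**Step 2: thinning the urn.** Keep each ball independently with probability $a$, and call the result $\mathbf V$. Given $\mathbf W$ and $|\mathbf V|$, the retained balls form a uniform subset. If $|\mathbf V|\ge n$, drawing from this subset has law $U_{\mathbf W}$. Therefore
$$\mathrm{TV}(\mathbb EU_{\mathbf W},\mathbb EU_{\mathbf V})\le\Pr(|\mathbf V|<n).$$

Let $\mathbf V^0$ have i.i.d. $\mathrm{Poi}(a\mu)$ coordinates. Given its total, its balls have i.i.d. uniform colours, so $\mathbb EU_{\mathbf V^0}=u^{\otimes n}$. Also $|\mathbf V^0|\sim\mathrm{Poi}(2n)$, so $\Pr(|\mathbf V^0|<n)\le2/n$. It follows that
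$$\mathrm{TV}(\mathbb EU_{\mathbf W},u^{\otimes n})\le2/n+2\,\mathrm{TV}(\mathbf V,\mathbf V^0)\le2/n+2k\,\mathrm{TV}(V_1,V_1^0).$$

**Step 3: comparing one coordinate.** Let $G$ be the probability generating function of either $V_1$ or $V_1^0$. Then $G^{(r)}(1)=(a\mu)^r$ for $r<L$, and $0\le G^{(L)}\le a^Lm_L$ on $[0,1]$.

For $v<L$, expand $G^{(v)}(0)/v!$ around $1$, with a Lagrange remainder involving $G^{(L)}$. The two Taylor polynomials agree, and the two remainders have the same sign. Thus
$$|\Pr(V_1=v)-\Pr(V^0_1=v)|\le\frac{a^Lm_L}{v!(L-v)!}.$$
Moreover, $\Pr(V_1\ge L)\le\mathbb E(V_1)_L/L!\le a^Lm_L/L!$. Summing gives $\mathrm{TV}(V_1,V^0_1)\le(2a)^Lm_L/L!$. The three steps together prove the lemma. $\square$

### A.2 Matching Many Moments with Few Marked Balls

Let $\partial$ denote differentiation in $x$. For fixed $(x,j)$, we have $\mathbb E(1+z)^{j+\mathrm{Poi}(x)}=(1+z)^je^{xz}$. Differentiating $r$ times at $z=0$ gives
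$$\mathbb E\big(j+\mathrm{Poi}(x)\big)_r=(1+\partial)^jx^r.\tag{3}$$
The next lemma bounds the polynomials that are dual to our moment problem. Its constant $A:=81e^5$ does not depend on the degree.

**Lemma A.2.** *Let $L\ge3$, $\mu=L+1$ and $K\ge0$. Let $P$ be a real polynomial of degree at most $L$ such that*
$$(1+\partial)^jP(x)+Kj\ge0\qquad\text{for all }x\in[0,\mu],\ j\in\mathbb N_0.\tag{4}$$
*Then $|P(z)|\le A(P(\mu)+K)$ for all complex $z$ with $|z-\mu|\le1$.*

*Proof.* Taking $j=0$ shows that $P(\mu)\ge0$.

**Step 1: bounding $P$ on discs to the left of $\mu$.** Let $Q(z)=e^{z-\mu}P(z)$. For $x\in[0,\mu]$, condition (4) gives
$$Q^{(j)}(x)=e^{x-\mu}(1+\partial)^jP(x)\ge-Kje^{x-\mu}.$$
Fix $t\in(0,\mu]$ and expand $Q$ at $\mu-t$. For $|z-(\mu-t)|\le t$,
$$|Q(z)|\le\sum_{j\ge0}\big(Q^{(j)}(\mu-t)+2Kje^{-t}\big)\frac{t^j}{j!}=P(\mu)+2Kt.\tag{5}$$

**Step 2: bounding $P$ on the circle $|z|=L$.** For such $z$, choose
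$$t=\frac{|z-\mu|^2}{2(\mu-\operatorname{Re}z)}.$$
Then $|z-(\mu-t)|=t$, and $t\le\mu$ because $|z|\le\mu$. Since $\mu-\operatorname{Re}z\ge1$, we also have $2t\le|z-\mu|^2$.

Put $z_0=L-1$. On the circle, $|z-z_0|\ge1$, and hence $|z-\mu|\le|z-z_0|+2\le3|z-z_0|$. By (5),
$$|Q(z)|\le9(P(\mu)+K)\,|z-z_0|^2.$$

**Step 3: passing outside the circle.** As in the Bernstein–Walsh inequality, we apply the maximum principle on the exterior of the circle. Define
$$f(z)=\frac{P(z)\,(L/z)^L\exp(L^2/z-\mu)}{(z-z_0)^2}.$$
This function is holomorphic on $|z|\ge L$ and vanishes at infinity. On the circle, $\operatorname{Re}(L^2/z)=\operatorname{Re}z$, so Step 2 gives $|f|\le9(P(\mu)+K)$ there. The same bound therefore holds for all $|z|\ge L$.

Now let $|z-\mu|\le1$. Then $L\le|z|\le L+2$, so $|z/L|^L\le e^2$. Also $|z-z_0|\le3$. Inversion maps this disc to the disc with diameter $[\frac1{L+2},\frac1L]$, so
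$$\mu-\operatorname{Re}(L^2/z)\le L+1-\frac{L^2}{L+2}\le3.$$
Combining these estimates gives $|P(z)|\le9(P(\mu)+K)\cdot e^2\cdot9\cdot e^3$. $\square$

**Lemma A.3.** *Let $L\ge3$, $\mu=L+1$ and $0<s\le1/(2\sqrt A)$. There is a finitely supported law $\nu$ on $[0,\mu+1]\times\mathbb N_0$ such that:*

*(i) $\mathbb E(W)_r=\mu^r$ for all $r\le L$;*

*(ii) each of the points $(\mu+s,0)$ and $(\mu-s,0)$ has probability at least $1/4$;*

*(iii) $\mathbb Ej\le2As^2$.*

*Proof.* Let $\mathcal V$ be the space of real polynomials of degree at most $L$. Define linear functionals on $\mathcal V$ by
$$\Lambda_{x,j}(P)=(1+\partial)^jP(x),\qquad\Psi(P)=P(\mu)-\tfrac14P(\mu+s)-\tfrac14P(\mu-s).$$
Let $\mathcal C\subset\mathcal V^*\times\mathbb R$ be the cone of finite nonnegative combinations of $(0,1)$ and of the points $(\Lambda_{x,j},j)$, for $x\in[0,\mu]$ and $j\in\mathbb N_0$. We claim that $(\Psi,2As^2)\in\mathcal C$.

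Suppose not. In finite dimension, a point outside a convex set can be weakly separated from it. So there is a nonzero pair $(P,K)$ that satisfies $K\ge0$, condition (4), and
$$\Psi(P)+2As^2K\le0.$$
By Lemma A.2 and Cauchy's estimate, every Taylor coefficient of $P$ at $\mu$ has modulus at most $A(P(\mu)+K)$. The odd terms cancel in $P(\mu+s)+P(\mu-s)$, and $s^2\le1/2$. Hence
$$\tfrac14\big(P(\mu+s)+P(\mu-s)\big)\le\tfrac12P(\mu)+As^2(P(\mu)+K).$$
Since $As^2\le1/4$, we obtain
$$0\ge\Psi(P)+2As^2K\ge\tfrac14P(\mu)+As^2K.$$
Thus $P(\mu)=K=0$. Lemma A.2 then gives $P\equiv0$, a contradiction.

The claim provides a finitely supported positive measure $\sigma$ with $\int\Lambda_{x,j}\,d\sigma=\Psi$ and $\int j\,d\sigma\le2As^2$. Let $\nu$ be $\sigma$ plus mass $1/4$ at each of $(\mu\pm s,0)$. Then $\int\Lambda_{x,j}(P)\,d\nu=P(\mu)$ for all $P\in\mathcal V$. Taking $P=1$ shows that $\nu$ is a probability measure. Taking $P=x^r$ and using (3) proves (i). Properties (ii) and (iii) hold by construction. $\square$

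### A.3 Putting Things Together

**Proof of Theorem 3.1(a).** Set
$$R=\delta/\varepsilon^2,\qquad c_1=\frac1{128000A},\qquad b_1=\frac2{c_1},\qquad L=\lfloor c_1R\rfloor,$$
and take $c\le\min\{c_P/2,\,c_1/400\}$.

If $L<3$, then $b_1/R>2/3$. In that case $T_{b_1}\le2\sqrt k/\varepsilon^2$, and (F1) applies. We may therefore assume that $L\ge3$ and, again by (F1), that
$$100\le n\le2cRk\min\{\delta,k^{-b_1/R}\}.$$

Let $\mu=L+1$ and $s=24\varepsilon(L+2)$. Since $\delta\le2\varepsilon$, we have $s\le40\varepsilon L\le80c_1\le1/(2\sqrt A)$. Run the construction of Section A.1 with the law $\nu$ from Lemma A.3.

*The sample is close to uniform.* We have $\mu\ge c_1R$ and $1/L\le b_1/R$. Therefore
$$a=\frac{2n}{\mu k}\le\frac1{100}\min\{\delta,k^{-1/L}\}.$$
Using $L!\ge(L/e)^L$ and $\mu/L\le4/3$, Lemma A.1 gives
$$\mathrm{TV}(\mathbf P,u^{\otimes n})\le2k(8a)^L+0.08\le2(0.08)^3+0.08<0.1.$$

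*The instance is far.* Markov's inequality gives $J\le40As^2k$ with probability at least $0.95$. By Chebyshev's inequality, with probability $1-O(1/k)$ we have $M\ge\mu k/2$, and each of the values $\mu\pm s$ occurs at least $k/8$ times among the $x_i$. For $k\ge k_0$, all these events hold together with probability at least $0.9$. On them,
$$\frac nM\le a\le\delta,\qquad\frac JM\le\frac{80As^2}{\mu}\le128000A\varepsilon^2L\le\delta.$$
Hence $M\ge n$ and $\theta\le\delta$, so Assumption 2.1 holds by (2).

Pair symbols having $x_i=\mu+s$ with symbols having $x_i=\mu-s$. Since $\sum_ix_i\le k(L+2)$, each pair contributes at least $2s/(k(L+2))$ to $\|q-u\|_1$. Thus $\mathrm{TV}(q,u)\ge s/(8(L+2))=3\varepsilon$. By (2), $\mathrm{TV}(\bar p,u)\ge3\varepsilon-\delta\ge\varepsilon$. Now (F3) completes the proof. $\square$

**Proof of Theorems 3.1(b) and 3.2(b).** Draw $Y_1,\dots,Y_n$ i.i.d. from $u$, and set $p_t=(1-\delta)u+\delta e_{Y_t}$. Assumption 2.1 holds, and the marginal law of the sample is exactly $u^{\otimes n}$. If $\hat u$ is the empirical distribution of the $Y_t$, then
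$$\mathrm{TV}(\bar p,u)=\delta\,\mathrm{TV}(\hat u,u)\ge\delta(1-n/k).$$
This proves Theorem 3.2(b). When $\delta\ge2\varepsilon$, it also rules out every $n\le k/2$.

Now let $n>k/2$, and let $\zeta$ be a centred $\mathrm{Bin}(n,1/k)$ variable. Its variance satisfies $\omega^2\ge n/(2k)\ge1/4$, so $\mathbb E\zeta^4\le\omega^2+3\omega^4\le7\omega^4$. Hölder's inequality gives $\mathbb E|\zeta|\ge\omega/\sqrt7$. Hence
$$\mathbb E\,\mathrm{TV}(\hat u,u)=\frac k{2n}\mathbb E|\zeta|\ge\frac18\sqrt{k/n}.$$
Changing one $Y_t$ changes $\mathrm{TV}(\hat u,u)$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. Therefore $\mathrm{TV}(\hat u,u)\ge\frac1{16}\sqrt{k/n}$ with probability at least $1-256/k$.

For $k\ge k_0$ and $\delta\ge2\varepsilon$, (F3) thus rules out all $n\le\delta^2k/(256\varepsilon^2)$. Combining this with (F1) proves Theorem 3.1(b). $\square$

**Proof of Theorem 3.2(a).** Fix $d$ with $\delta^*<d<\min\{\delta,\varepsilon\}$, and put $\rho=\sqrt{2d}<1$. Let $y_0$ equal $1-\rho$ with probability $(1+d/\rho)/2$, and $1+\rho$ otherwise. Then
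$$\mathbb Ey_0=1-d,\qquad\mathbb Ey_0^2=1,\qquad\mathbb E(1-y_0)_+=\frac{d+\sqrt{2d}}2>\varepsilon.$$

For small $\mu>0$, let $y_1$ be the increasing affine image of $y_0$ with mean $(1-d)/(1-d\mu)$ and second moment $1/(1-d\mu)$. Let $(y,j)=(0,1)$ with probability $d\mu$, and $(y,j)=(y_1,0)$ otherwise. As $\mu\to0$, the affine map tends to the identity. We can therefore fix $\mu$ so that $y_1>0$ and $\mathbb E(1-y)_+>\varepsilon$.

Let $\nu$ be the law of $(\mu y,j)$. Then $\mathbb EW=\mu(1-d)+d\mu=\mu$ and $\mathbb E(W)_2=\mu^2\mathbb Ey^2=\mu^2$. Lemma A.1 with $L=3$ gives
$$\mathrm{TV}(\mathbf P,u^{\otimes n})\le O(n^3/k^2+n/k)+4/n,$$
with constants depending on $\varepsilon$ and $\delta$. This is below $0.1$ for $100\le n\le ck^{2/3}$, when $c$ is small and $k$ is large.

By the law of large numbers, $J/k\to d\mu$, $M/k\to\mu$ and $\frac1k\sum_ix_i\to(1-d)\mu$ in probability. Thus $J>n$ with probability tending to one, and $\theta\to d<\delta$. Writing $y_i=x_i/\mu$, we also get $k(1-\theta)q_i=(1+o(1))y_i$, with a factor common to all $i$.

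When $J>n$, the average $\bar p$ equals $(1-\theta)q$ outside at most $n$ symbols. Hence
$$\mathrm{TV}(\bar p,u)\ge\operatorname{avg}\big(1-k(1-\theta)q_i\big)_+-\frac nk\longrightarrow\mathbb E(1-y)_+>\varepsilon.$$
So the instance is far with probability tending to one, and (F3) applies. The values $n<100$ are covered by (F1). $\square$

## B Proofs of Theorems 5.1, 5.2 and 7.1

### B.1 Core Lemmas

The first lemma treats heterogeneity as a bias in the pairwise statistic. For identical sources, it reduces to the guarantee of Diakonikolas et al. (2019).

**Lemma B.1.** *There is a constant $C$ with the following property. If $\frac1n\sum_t\mathrm{TV}(p_t,\bar p)^2\le v$ and $n\ge C(\sqrt k+vk)/\varepsilon^2$, then MultiColl$(2,\varepsilon^2/8)$ distinguishes $\bar p=u$ from $\mathrm{TV}(\bar p,u)\ge\varepsilon$ with probability at least $2/3$.*

*Proof.* Put $\Delta=\bar p-u$, $h_t=p_t-\bar p$ and $\xi_t=e_{X_t}-p_t$. Define
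$$S=n(n-1)\|\Delta\|^2,\qquad H=\sum_t\|h_t\|^2,\qquad\tau=\frac{\varepsilon^2n(n-1)}{8k}.$$
The algorithm rejects when $Z>\tau$, where
$$Z=F_2-\frac{n(n-1)}k=\sum_{s\ne t}\langle e_{X_s}-u,\,e_{X_t}-u\rangle.$$
Since $\sum_th_t=0$, we have $\mathbb EZ=S-H$ and
$$Z-\mathbb EZ=2\sum_t\langle(n-1)\Delta-h_t,\,\xi_t\rangle+\sum_{s\ne t}\langle\xi_s,\xi_t\rangle.$$
The two sums are uncorrelated, and $\operatorname{Cov}(\xi_t)\preceq\operatorname{diag}(p_t)$. Therefore
$$\operatorname{Var}Z\le8n^3\sum_i\bar p_i\Delta_i^2+8H+2n^2\|\bar p\|^2=O\Big(\frac nkS+S^{3/2}+H+\frac{n^2}k+S\Big).$$
The last step uses $\sum_i\bar p_i\Delta_i^2\le\|\Delta\|^2/k+\|\Delta\|^3$ and $\|\bar p\|^2=1/k+\|\Delta\|^2$.

We have $\|h_t\|^2\le\|h_t\|_\infty\|h_t\|_1\le2\,\mathrm{TV}(p_t,\bar p)^2$, so $H\le2nv$. For $C\ge32$, the hypothesis on $n$ gives
$$H\le\tau,\qquad\tau\ge C^2/16,\qquad n/k\le16\tau/C,\qquad n^2/k\le256\tau^2/C^2.$$

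If $\bar p=u$, then $\mathbb EZ\le0$ and $\operatorname{Var}Z=O(\tau^2/C^2)$. If $\mathrm{TV}(\bar p,u)\ge\varepsilon$, then $\|\Delta\|^2\ge4\varepsilon^2/k$, so $S\ge32\tau$. In that case $\mathbb EZ-\tau\ge S/2$ and $\operatorname{Var}Z=O(S^2/C)$. For large $C$, Chebyshev's inequality finishes both cases. $\square$

For general $\ell$, define $\lambda>0$ and $y_i\ge0$ by
$$\lambda^\ell=(n)_\ell/k^\ell,\qquad\mathbb E(N_i)_\ell=(\lambda y_i)^\ell.$$
Thus $y_i/k$ is the probability that would produce the same expected number of $\ell$-way collisions at symbol $i$ in an i.i.d. sample. Put $\kappa=1+1/(100\sqrt k)$.

**Lemma B.2.** *Suppose that $\frac1n\sum_t\mathrm{TV}(p_t,\bar p)\le\delta$ and $n\ge100\ell^2\sqrt k$. Then:*

*(i) $y_i\le k\bar p_i$ for all $i$, and $\operatorname{avg}y_i\ge1-\kappa\delta$;*

*(ii) $\operatorname{Var}F_\ell\le\sum_{j=1}^\ell\ell^{2j}\sum_i(\lambda y_i)^{2\ell-j}$.*

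*Proof.* Draw $t_1,\dots,t_\ell$ from $[n]$ without replacement. Then $(y_i/k)^\ell=\mathbb E\prod_rp_{t_r}(i)$. Maclaurin's inequality gives $y_i\le k\bar p_i$.

Let $w_i=\frac1n\sum_t(\bar p_i-p_t(i))_+$, so that $\sum_iw_i\le\delta$. Given $t_1,\dots,t_{r-1}$, the mean of $p_{t_r}(i)$ is at least
$$\bar p_i-\frac{nw_i}{n-r+1}\ge\bar p_i-\kappa w_i.$$
All factors are nonnegative, so successive conditioning gives $y_i/k\ge(\bar p_i-\kappa w_i)_+$. Summing over $i$ proves (i).

For $i\ne i'$, expand $(N_i)_\ell(N_{i'})_\ell$ as a sum over pairs of tuples of sources. Overlapping tuples contribute zero, and disjoint tuples are independent. The covariance of the two counts is therefore nonpositive.

For a single symbol, use the identity
$$(N_i)_\ell^2=\sum_{j=0}^\ell\binom\ell j^2j!\,(N_i)_{2\ell-j}.$$
For $\ell\le r\le n$, Maclaurin's inequality and $(n)_r^{1/r}\le(n)_\ell^{1/\ell}$ give $\mathbb E(N_i)_r\le(\lambda y_i)^r$. In particular, the mean of the $j=0$ term is at most $(\mathbb E(N_i)_\ell)^2$. Since $\binom\ell j^2j!\le\ell^{2j}$, part (ii) follows. $\square$

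Define
$$\Phi_2=(2\varepsilon-\kappa\delta)_+^2,\qquad\Phi_\ell=\binom\ell2(\varepsilon-\kappa\delta)_+^2\quad(\ell\ge3).$$

**Lemma B.3.** *There is a constant $C$ with the following property. Suppose that $\frac1n\sum_t\mathrm{TV}(p_t,\bar p)\le\delta$. Let $\beta\in(0,1]$ and $\gamma$ satisfy*
$$\ell\kappa\delta\le(1-\beta)\Phi_\ell,\qquad k^{-1/2}\le\gamma\le\min\{1,\Phi_\ell\}.$$
*If $n\ge C\beta^{-2}\ell^2k(k\gamma^2)^{-1/\ell}$, then MultiColl$(\ell,\beta\gamma/2)$ distinguishes $\bar p=u$ from $\mathrm{TV}(\bar p,u)\ge\varepsilon$ with probability at least $2/3$.*

*Proof.* Since $\gamma\le1$ and $\ell\ge2$, we have $n\ge C\ell^2\sqrt k$. For $C\ge100$, Lemma B.2 applies and $\lambda\ge n/(2k)$.

Let $\tilde F=F_\ell/(k\lambda^\ell)$. The algorithm rejects when $\tilde F>1+\beta\gamma/2$. With $\Gamma=C/(2\beta^2)$, we have $\ell^2/\lambda\le(k\gamma^2)^{1/\ell}/\Gamma$. Hence
$$\mathbb E\tilde F=\operatorname{avg}y_i^\ell,\qquad\operatorname{Var}\tilde F\le\frac1{k^2}\sum_{j=1}^\ell\Gamma^{-j}(k\gamma^2)^{j/\ell}\sum_iy_i^{2\ell-j}.\tag{6}$$

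**Step 1: the null case.** Here $y_i\le1$ for all $i$. Since $k\gamma^2\ge1$, (6) gives $\mathbb E\tilde F\le1$ and $\operatorname{Var}\tilde F\le\gamma^2/(\Gamma-1)$. The rejection probability is at most $4/(\beta^2(\Gamma-1))$.

**Step 2: the mean in the far case.** Let $d=1-\operatorname{avg}y_i\in[0,\kappa\delta]$. Since $y_i\le k\bar p_i$, we have $\operatorname{avg}(1-y_i)_+\ge\varepsilon$. Consequently,
$$\operatorname{avg}(y_i-1)_+\ge\varepsilon-d,\qquad\operatorname{avg}|y_i-1|\ge2\varepsilon-d.$$

Put $\varphi(y)=y^\ell-1-\ell(y-1)$ and $\Phi=\operatorname{avg}\varphi(y_i)$. For $y\ge0$, we have $\varphi(y)\ge\binom\ell2(y-1)_+^2$. When $\ell=2$, we have $\varphi(y)=(y-1)^2$. In either case, Jensen's inequality gives $\Phi\ge\Phi_\ell\ge\gamma$. Therefore
$$\mathbb E\tilde F=1+\Phi-\ell d\ge1+\beta\Phi,$$
which exceeds the threshold by at least $\beta\Phi/2$.

**Step 3: the variance in the far case.** The function $2\varphi(y)-y^\ell=y^\ell-2-2\ell(y-1)$ is minimized at $y=2^{1/(\ell-1)}\le1+1/(\ell-1)$, where it is at least $-6$. Thus $y^\ell\le6+2\varphi(y)$. Raising this to the power $2-j/\ell\in[1,2]$ and summing over symbols gives
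$$\sum_iy_i^{2\ell-j}\le72k+8(k\Phi)^{2-j/\ell}.$$
Substituting into (6), and using $k\gamma^2\ge1$ and $\gamma^2\le\gamma\le\Phi$, we obtain
$$\operatorname{Var}\tilde F\le\sum_{j=1}^\ell\Gamma^{-j}\big(72\gamma^2+8\Phi^2\big)\le\frac{80\Phi^2}{\Gamma-1}.$$
The acceptance probability is at most $320/(\beta^2(\Gamma-1))$. Both error probabilities are below $1/3$ for large $C$. $\square$

### B.2 Main Proofs

**Proof of Theorem 5.1.**

*Part (a).* Here (1) selects $(2,\varepsilon^2/8)$. If $\varepsilon^2<k^{-1/2}$, then $\delta k\le\sqrt k$, and Lemma B.1 applies with $v=\delta$.

Otherwise, $\delta\le\varepsilon^2$ and $\varepsilon\le1/4$ give $\Phi_2\ge3\varepsilon^2$ and $2\kappa\delta\le\frac34\Phi_2$. Lemma B.3 applies with $\ell=2$, $\beta=1/4$ and $\gamma=\varepsilon^2$. It requires $O(\sqrt k/\varepsilon^2)$ sources.

*Part (b).* By part (a), we may assume $R=\delta/\varepsilon^2>1$. If $\delta\le k^{-1/(66R)}$, then $T_{1/66}=T_0$, and Lemma B.1 applies with $v=\delta^2$.

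Otherwise, (1) selects $\ell=\lceil20R\rceil+1\le22R$. Since $\delta\le\varepsilon/2$,
$$\Phi_\ell\ge10\ell R\,(0.495\varepsilon)^2\ge2\ell\kappa\delta.$$
Also $\delta>k^{-1/(66R)}\ge k^{-1/2}$. So Lemma B.3 applies with $\beta=1/2$ and $\gamma=\delta$.

Both $R$ and $\delta^{-2/\ell}$ are at most $1/\delta$, which is less than $k^{1/(66R)}$. The required number of sources is therefore at most a constant times
$$R^2k\cdot k^{-1/(22R)}\delta^{-2/\ell}\le Rk\cdot k^{-1/(66R)}\le T_{1/66}.$$

*Part (c).* If (1) selects $\ell=2$, apply Lemma B.1 with $v=\delta^2$. Otherwise $\delta\le\varepsilon/2$, and part (b) applies because $T_0\ge T_{1/66}$. $\square$

**Proof of Theorem 5.2.** Note that $\kappa\to1$ as $k\to\infty$.

If $\delta<\delta^*$, then $2\delta<(2\varepsilon-\delta)^2$. For large $k$, Lemma B.3 applies with
$$\ell=2,\qquad\beta=\frac12\Big(1-\frac{2\delta}{(2\varepsilon-\delta)^2}\Big),\qquad\gamma=\varepsilon^2.$$
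This gives $n^*=O(\sqrt k)$.

If $\delta<\varepsilon$, the stated order satisfies $(\ell-1)(\varepsilon-\delta)^2>4\delta$. For large $k$, Lemma B.3 applies with $\beta=1/2$ and $\gamma=(\varepsilon-\delta)^2$. This gives $n^*=O(k^{1-1/\ell})$. $\square$

**Proof of Theorem 7.1.** Weakening the assumption preserves the lower bounds. The proofs of Theorems 5.1(a) and 5.2 use only Lemma B.3 and Lemma B.1 with $v=\delta$. Lemma B.3 is stated under the average constraint. Lemma B.1 applies with $v=\delta$ under that constraint because $\mathrm{TV}^2\le\mathrm{TV}$. $\square$
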